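\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}

\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\Conf}{\mathrm{Conf}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\1}{\mathbf 1}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Homotopy type of the set of global minimizers]
{Homotopy type of the set of global $\cL^2$ minimizers in Deep Learning networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the homotopy type, in the limit of large depth, of the set of all global minimizers of the $\cL^2$ cost in a ReLU network with invertible weights and layers of equal dimension $d\geq2$. For arbitrary training data, it is the product of one orthogonal group per layer, as for linear networks, and a space of collision-free motions of the training inputs. For $d\geq3$, a sphere of minimizers which is contractible in the limit becomes contractible after adding a number of identity layers that does not depend on the initial depth. For $d=2$ and at least three classes, braid invariants produce exponentially many components, even modulo symmetries. For $Q$ convex clusters, the minimizers are governed by the loop space of the configuration space of $Q$ points in $\R^d$, whatever the number $N$ of training inputs. Finally, we allow arbitrary weights and varying dimensions, and prove under mild width conditions independent of $N$ that $6N$ identity layers suffice to join any two networks without a cost barrier.
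\end{abstract}

\maketitle

\section{Introduction}

The global minimizers of the cost function of a Deep Learning (DL) network are highly degenerate, and a basic question is what kind of space they form. Chen and Mu\~noz Ewald \cite{CE1} approached their geometric structure by direct construction. They considered ReLU networks with layers of equal dimension and invertible weights, and rewrote each hidden layer as a {\em truncation map} of the input space (see also \cite{VLL}). For clustered data, they obtained an explicit family of global minimizers, parametrized by a cube, in which each layer collapses one cluster to a point. This was extended to sequentially separable data in \cite{CE2}. These constructions exhibit particular minimizers, and leave open the structure of the set of all of them.

In this paper, we determine the weak homotopy type of that set in the limit of large depth, for the model of \cite{CE1} with any dimension $d\geq2$, any number of classes, and any training data. A minimizer determines one weight matrix per layer, and a motion of the training inputs towards their outputs. We prove that up to homotopy, there are no other invariants and no relations among these. Consequently, the components of the set of minimizers are distinguished by braids if $d=2$, and only by signs of determinants if $d\geq3$. In the latter case, there is one homotopy class in degree $d-2$ for each pair of inputs from different classes, and the limit is approached at a rate uniform in the initial depth. We also treat convex clusters, for which all statements are independent of the sample size $N$, and thus apply in the underparametrized regime.

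Earlier results on the topology of the set of minimizers mostly concern connectedness, and rely on width. Sublevel sets are connected for pyramidal networks with leaky ReLU activation if the first layer has $N+1$ neurons \cite{N1,N2}. At smaller widths, paths of low cost are known between minimizers which satisfy additional conditions, such as dropout stability \cite{Ku,NBM}. For related background, see \cite{FB,Si} on added neurons, \cite{BLXZ} on added layers, \cite{Co} on the dimension of the set of minimizers, and \cite{ZDWY} on its components for linear networks. To our knowledge, its homotopy type has not been determined before for deep nonlinear networks of fixed width.

Our result is modeled on theorems which identify spaces of constrained curves with ordinary path spaces, due to Smale for immersions \cite{Sm}, and to Sarychev and others for control systems; see Boarotto and Lerario \cite{BL}. Their proofs use invertible flows, and controls which tend to zero with the desired displacement. Neither is available here. ReLU layers merge points irreversibly, as they must in order to reach zero cost, and small perturbations of identity layers act affinely on data in the open positive sector. We replace these tools by deformations of truncation maps. They combine the cone construction of \cite{CE1} with a parametrized form of the max-min strings of Hanin and Sellke \cite{HS}. We also use the homotopy from the ReLU to the identity, which appears in \cite{BD} in the study of a single narrow network; see \cite{RL} for linking obstructions in that setting.

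We will not discuss the gradient descent flow. Nor do we claim that the set of minimizers is connected at any fixed depth; our connectedness statements all involve added identity layers.

\section{Definition of the Model and Main Results}

\subsection{Training inputs}
Let $d,Q\geq2$, and let $y_1,\dots,y_Q\in\R^d$ be distinct outputs. Let $x_1,\dots,x_N\in\R^d$ be distinct training inputs, where $x_a$ belongs to the output $y_{j(a)}$, and let $N_j\geq1$ be the number of inputs belonging to $y_j$. We write
\[
X_0=[x_1\cdots x_N],\qquad Y=[y_1\cdots y_Q],\qquad Y^{ext}=[y_{j(1)}\cdots y_{j(N)}].
\]
Maps of $\R^d$ act on matrices column by column, and $u=(1,\dots,1)^T$ in any dimension. Translating the data only changes the first and last bias. We therefore assume that all inputs and outputs lie in the open positive sector $P=(0,\infty)^d$.

For $V\subset\R^d$, let $\Conf_N(V)$ be the configuration space of matrices with $N$ distinct columns in $V$, and let $\cX:=\Conf_N(P)$. We fix $r_0>0$ such that the open balls $B_{r_0}(y_j)$ are disjoint and lie in $P$. For $0<r\leq r_0$, we set
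\[
U_r:=B_r(y_{j(1)})\times\dots\times B_r(y_{j(N)})\subset\R^{d\times N}.
\]
The space of collision-free motions of the training inputs is
\begin{equation}\label{eq-F}
\cF:=\big\{(G,\gamma)\;\big|\;G\in O(d),\ \gamma:[0,1]\to\Conf_N(\R^d),\ \gamma(0)=GX_0,\ \gamma(1)\in U_{r_0}\big\},
\end{equation}
with the uniform topology on continuous paths. It fibers over $O(d)$, and we denote the fiber over the identity by $\cF_0$. Since configuration spaces are connected, the homotopy types of $\cF$ and $\cF_0$ depend only on $d$ and $N_1,\dots,N_Q$. If $N=Q$, then $\cF_0$ is homotopy equivalent to the loop space $\Omega\Conf_Q(\R^d)$.

\subsection{Definition of the DL network}
Let $\Aff$ be the group of invertible affine maps of $\R^d$, let $\Aff_+$ be its orientation preserving subgroup, and let $\sigma(x)=\max\{x,0\}$ componentwise. A network $\theta$ with $L$ hidden layers consists of maps $A_\ell(x)=W_\ell x+b_\ell$ in $\Aff$, for $\ell=1,\dots,L+1$, and computes
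\[
F_\theta=A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1 .
\]
Its cost is $\big(\sum_aN_{j(a)}^{-1}|F_\theta(x_a)-y_{j(a)}|^2\big)^{1/2}$. For $d=Q$, this is the model of \cite{CE1}. We study
\[
\cZ_L:=\{\theta\mid F_\theta(X_0)=Y^{ext}\}.
\]
It is nonempty for large $L$, by Theorem \ref{thm-main} below, and is then the set of global minimizers.

\begin{definition}
For $C\in\Aff$, the truncation map is $\tau_C:=C^{-1}\circ\sigma\circ C$. A {\em string} of length $n$ is a tuple $\varphi=(\varphi_1,\dots,\varphi_n)\in\Aff^n$, and it acts by $T_\varphi:=\tau_{\varphi_n}\circ\dots\circ\tau_{\varphi_1}$. We write $\1_n:=(\id,\dots,\id)$.
\end{definition}

Following \cite{CE1}, we parametrize a network by its cumulative maps $C_\ell=A_\ell\cdots A_1$ and $C=A_{L+1}C_L$. Then
\[
\theta=(C_1,\dots,C_L;C),\qquad F_\theta=C\circ\tau_{C_L}\circ\dots\circ\tau_{C_1}.
\]
A string can be attached at either end,
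\[
\theta\circ\varphi:=(\varphi_1,\dots,\varphi_n,C_1,\dots,C_L;C),\qquad
\varphi\circ\theta:=(C_1,\dots,C_L,\varphi_1C,\dots,\varphi_nC;C).
\]
These networks compute $F_\theta\circ T_\varphi$ and $T_\varphi\circ F_\theta$, respectively.

The map $\theta\mapsto\1_1\circ\theta\circ\1_1$ adds an identity layer ($W=\id$, $b=0$) at each end. It embeds $\cZ_L$ in $\cZ_{L+2}$, and we treat it as an inclusion. Let $\cZ_\infty$ be the direct limit of
\[
\cZ_L\subset\cZ_{L+2}\subset\cZ_{L+4}\subset\cdots .
\]
Our statements hold for both parities of $L$. Every compact subset of $\cZ_\infty$ lies in a finite stage, so the homotopy groups of $\cZ_\infty$ are the direct limits of those of $\cZ_L$. Whenever we attach a string of length $n$ at one end of a network in this sequence, we tacitly attach $\1_n$ at the other.

The following proposition contains the main property of truncation maps that we need. It states that they can follow any compact family of collision-free motions, after a preparatory phase during which the configuration stays fixed. We write $s_+=\max\{s,0\}$.

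\begin{proposition}\label{prop-transport}
Let $\Xi$ be a compact metric space, and let $\alpha,\beta:\Xi\times[0,1]\to\cX$ be continuous with $\alpha(\cdot,0)=\beta(\cdot,0)$. Then there exist $n$ and a continuous map $\varphi:\Xi\times[-1,1]\to\Aff^n$ such that
\[
\varphi(\xi,-1)=\1_n,\qquad T_{\varphi(\xi,s)}\big(\alpha(\xi,s_+)\big)=\beta(\xi,s_+).
\]
Moreover, $\cX$ has a finite cover by convex open sets, called {\em charts}, with the following property. If each of the paths $\alpha(\xi,\cdot)$, $\beta(\xi,\cdot)$ maps each interval $[\frac{i-1}\nu,\frac i\nu]$ into some chart, then $n$ can be chosen to depend only on $d$, $N$ and $\nu$.
\end{proposition}

We can now state the main theorem. Let $O(d)^{(\infty)}$ be the direct limit of the groups $O(d)^L$.

\begin{theorem}\label{thm-main}
For arbitrary training data as above, the following hold.
\begin{enumerate}
\item[(i)] $\cZ_\infty$ is weakly homotopy equivalent to $O(d)^{(\infty)}\times\cF$.
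\item[(ii)] Let $d\geq3$ and $k\geq0$. There is a number $n$, depending only on $k$ and the training data, such that for every $L$, every map $S^k\to\cZ_L$ which is null-homotopic in $\cZ_\infty$ is null-homotopic in $\cZ_{L+2n}$.
\end{enumerate}
\end{theorem}

The first factor is already present without an activation function, since the factorizations of a given invertible affine map form a copy of $\Aff^L\simeq O(d)^L$. The whole contribution of the nonlinearity is contained in $\cF$. It behaves differently for $d\geq3$ and for $d=2$.

\begin{theorem}\label{thm-comp}
{\rm(i)} Let $d\geq3$. Then $\cF_0$ is $(d-3)$-connected, and for $k\geq1$,
\begin{equation}\label{eq-pik}
\pi_k(\cF_0)\cong\pi_{k+1}(\Conf_N(\R^d))\Big/\bigoplus_{j=1}^Q\pi_{k+1}(\Conf_{N_j}(\R^d)).
\end{equation}
In particular, $\pi_{d-2}(\cF_0)$ is free abelian of rank $\sum_{i<j}N_iN_j$. There is an $n$ independent of $L$ such that two points of $\cZ_L$ are joined by a path in $\cZ_{L+2n}$ if and only if the signs of $\det W_\ell$ agree for every $\ell$.

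{\rm(ii)} Let $d=2$, $Q\geq3$, and $\cZ_{L_0}\neq\emptyset$. There is an $n$, depending only on $Y$, such that for $L\geq L_0$, the number of components of $\cZ_L$ lies between $2^{\lfloor(L-L_0)/n\rfloor}$ and $5^{(4N+7)(L+1)}$. The lower bound remains valid if components related by permutations or positive rescalings of neurons are identified.
\end{theorem}

Next, we consider clustered data. Let $K_1,\dots,K_Q\subset P$ be nonempty compact convex sets, each strictly separated by a hyperplane from the union of the others. The cone condition of \cite{CE1} implies this for the closed $\delta$-balls around the class means used there. Let
\[
\cZ_L(K):=\{\theta\mid F_\theta(K_j)=\{y_j\}\text{ for all }j\}.
\]
These networks are global minimizers for all training sets, of any size, drawn from the clusters. We write $K_j^\epsilon$ for the closed $\epsilon$-neighborhood of $K_j$.

\begin{theorem}\label{thm-cluster}
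$\cZ_\infty(K)$ is weakly homotopy equivalent to $O(d)^{(\infty)}\times\cF$, where $\cF$ is the space \eqref{eq-F} for $N=Q$, which fibers over $O(d)$ with fiber $\cF_0\simeq\Omega\Conf_Q(\R^d)$.

If $d\geq3$, $k\geq0$ and $\epsilon>0$, there is an $n$, depending only on $k$, $\epsilon$, $Y$ and the clusters, such that every map $S^k\to\cZ_L(K^\epsilon)$ which is null-homotopic in $\cZ_\infty(K)$ is null-homotopic in $\cZ_{L+2n}(K)$.
\end{theorem}

In particular, $\cZ_{L_0}(K)\neq\emptyset$ for some $L_0$. For clustered data, the lower bound in Theorem \ref{thm-comp}(ii) is therefore uniform in $N$.

So far, the weights have been invertible, as in \cite{CE1}. We do not claim that the invariants above survive when singular weights are admitted. For unrestricted weights, we prove the following result, which applies to general architectures and has an explicit number of layers.

\begin{theorem}\label{thm-free}
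Consider a ReLU network with $L\geq1$ hidden layers, dimensions $M_0,\dots,M_{L+1}$, arbitrary weight matrices, and $N$ distinct training inputs. Assume that
\begin{equation}\label{eq-widths}
M_1,\dots,M_L\geq2,\qquad M_L\geq\max\{3,M_{L+1}+1\}.
\end{equation}
Let $\theta,\theta'$ be any two choices of parameters, and insert $6N$ identity layers behind the last hidden layer of each. Then they are joined by a path along which the matrix of training outputs is first constant, then traverses the segment from $F_\theta(X_0)$ to $F_{\theta'}(X_0)$, and is then constant again. In the same way, $\theta$ is joined to a network with any prescribed training outputs.

If $\theta$ and $\theta'$ both have zero cost, then they are joined by a path of zero cost provided that \eqref{eq-widths} holds with $M_{L+1}$ replaced by the dimension of the affine hull of the $y_j$.
\end{theorem}

Thus, no convex cost has a barrier between $\theta$ and $\theta'$ in the extended network, and there is a path of nonincreasing $\cL^2$ cost from $\theta$ to a global minimizer. The last assertion covers the architecture of \cite{CE1} for all $Q\geq3$. For a fixed architecture, order $N$ layers are necessary to reach all training outputs, by counting parameters.

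\section{Proof of Proposition \ref{prop-transport}}

\subsection{Idle strings}
For $C\in\Aff$ and $\mu\geq0$, let $C^\mu:=C+\mu u$. Then
\[
\tau_{C^\mu}(x)=C^{-1}\max\{Cx,-\mu u\}.
\]
Increasing $\mu$ withdraws the truncation; this is the one-parameter deformation of a layer used in \cite{CE1}. We call a string {\em idle} on a set $S$ if each of its entries lies in $\Aff_+$ and maps $S$ into $\overline P$. An idle string fixes $S$ pointwise.

\begin{lemma}\label{lm-idle}
Let $\varphi(\xi)$ be a continuous family of strings over a compact space, with linear parts independent of $\xi$. Assume that $\varphi(\xi)$ is idle on $S_\xi$, where $\bigcup S_\xi$ is bounded. Then the family is homotopic, through strings idle on $S_\xi$, to $(\id^R,\dots,\id^R)$ for all large $R$. If all $S_\xi\subset\overline P$, it is homotopic in this way to $\1_n$.
\end{lemma}

\begin{proof}
Join each entry to $\id$ by a path $C_s(\xi)$ in $\Aff_+$, using a fixed path for the linear part and a segment for the bias. By compactness, $C_s(\xi)^R$ maps $S_\xi$ into $P$ for large $R$. First raise $\mu$ from $0$ to $R$, and then follow $C_s(\xi)^R$. If $S_\xi\subset\overline P$, finally lower $\mu$ to $0$.
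\end{proof}

\subsection{Blocks}
Let $(t,z,\tilde z)$ be linear coordinates on $\R^d$, where $t$ is a scalar called the {\em key}, and $z,\tilde z$ are vectors; $\tilde z$ may be absent. Consider key values $t_a$ and {\em targets} $\zeta_a$, $a=1,\dots,N$, satisfying
\begin{equation}\label{eq-lip}
|\zeta_a-\zeta_b|_\infty\leq\Lambda|t_a-t_b|\qquad\text{for all }a,b.
\end{equation}

\begin{lemma}\label{lm-block}
Let $R>0$. There is a string in $\Aff_+^{2N}$, called a {\em block}, which depends continuously on $(t_a,\zeta_a)_a$, $\Lambda$ and $R$, and whose linear parts depend only on $\Lambda$, with the following properties. Let $X$ have columns $(t_a,z_a,\tilde z_a)$ with $|t_a|,|\tilde z_a|_\infty\leq R$.
\begin{enumerate}
\item[(i)] The block maps the $a$-th column to $(t_a,\zeta_a,\tilde z_a)$, whatever the value of $z_a$. If entries $C$ are replaced by $C^\mu$, the string still preserves $t_a$ and $\tilde z_a$.
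\item[(ii)] For a compact family of such data with $z_a=\zeta_a$, and with $\Lambda,R$ fixed, the blocks are homotopic, through strings fixing $X$, to strings with the same linear parts which are idle on $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sort the data so that $t_1\leq\dots\leq t_N$. Equal keys have equal targets by \eqref{eq-lip}, so the sorted list is well defined and depends continuously on the data. Let
\[
C_{a,\pm}(t,z,\tilde z):=\big(R+\varepsilon_\pm t,\ \pm(z-\zeta_a)-\Lambda(t-t_a)u,\ Ru+\tilde z\big),
\]
with signs $\varepsilon_\pm$ chosen such that $C_{a,\pm}\in\Aff_+$. The block is $(C_{1,+},C_{1,-},\dots,C_{N,+},C_{N,-})$. On points with $|t|,|\tilde z|_\infty\leq R$, its $a$-th pair of layers preserves $t$ and $\tilde z$, and acts by
\[
z\mapsto\min\Big\{\max\big\{z,\ \zeta_a+\Lambda(t-t_a)u\big\},\ \zeta_a-\Lambda(t-t_a)u\Big\}.
\]
It sets $z=\zeta_a$ in column $a$. By \eqref{eq-lip}, it fixes every column $b<a$ in which $z=\zeta_b$. Passing to $C_{a,\pm}^\mu$ only lowers the first threshold and raises the second by $\mu$. This proves (i).

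For (ii), raise $\mu$ from $0$ to a large constant in the $a$-th pair, successively for $a=1,\dots,N$. During the $a$-th step, the earlier pairs are idle on $X$. The $a$-th pair fixes the columns $b\leq a$. The later pairs fix these columns and reset the others. Hence $X$ is fixed throughout.
\end{proof}

\subsection{Conclusion of the proof}
Choose $(d-1)\binom N2+2$ linear forms, of which any $d$ or fewer are independent. A nonzero vector is annihilated by at most $d-1$ of them. Therefore, at least two of them separate the columns of any given $X\in\cX$. A chart is the set of $X\in P^N$ whose columns are put in prescribed strict orders by two prescribed forms $\lambda\neq\lambda'$ from this list. The charts $V_1,\dots,V_I$ are convex and open, and they cover $\cX$.

Let $X,X'$ range over a compact subset of $V_i$. Choose $v$ with $\lambda v=0$ and $\lambda'v=1$, and let $X''=X+v\lambda'(X'-X)$. A block with key $\lambda$ maps $X$ to $X''$, and a block with key $\lambda'$ maps $X''$ to $X'$. Together, they form a string $\Phi_i(X,X')$ of length $4N$, continuous in $(X,X')$. Lemmas \ref{lm-block}(ii) and \ref{lm-idle} give a homotopy $H_i(X,s)$, through strings fixing $X$, with
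\[
H_i(X,0)=\1_{4N},\qquad H_i(X,1)=\Phi_i(X,X).
\]

Next, let $D$ be a compact subset of $\bigcup_iV_i\times V_i$. Choose a partition of unity $\rho_i$ on $D$, and continuous functions $\chi_i:D\to[0,1]$ supported in $V_i\times V_i$, with $\chi_i=1$ on the support of $\rho_i$. For $(X,X')\in D$, let
\[
Z_i:=X+(\rho_1+\dots+\rho_i)(X'-X),\qquad i=0,\dots,I.
\]
On the support of $\chi_i$, all of these points lie in a compact subset of $V_i$, by convexity. We define the $i$-th string to be
\[
\begin{cases}
\Phi_i(Z_{i-1},Z_i)&\text{on }\operatorname{supp}\rho_i,\\
H_i(Z_i,\chi_i)&\text{on }\operatorname{supp}\chi_i\cap\{\rho_i=0\},\\
\1_{4N}&\text{on }\{\chi_i=0\}.
\end{cases}
\]
These closed sets cover $D$, and the definitions agree on their overlaps. In each case, $Z_{i-1}$ is mapped to $Z_i$. By concatenation, we obtain a continuous string $\Phi(X,X')$ of length $4NI$ which maps $X$ to $X'$. On the diagonal, the $i$-th string is $H_i(X,\chi_i)$. Scaling the $\chi_i$ to zero therefore deforms $\Phi(X,X)$ to $\1_{4NI}$ through strings fixing $X$.

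Finally, a number $\nu$ as in the proposition always exists, by compactness. For $s\in[0,1]$, consider the chain
\[
\alpha(\xi,\min\{s,\tfrac i\nu\}),\quad i=\nu,\dots,0,\qquad\text{followed by}\qquad
\beta(\xi,\min\{s,\tfrac i\nu\}),\quad i=1,\dots,\nu.
\]
Its consecutive pairs range over a compact set $D$ as above. Let $\varphi(\xi,s)$ be the concatenation of the corresponding strings $\Phi$. At $s=0$, the chain is constant, and we use the deformation on the diagonal to define $\varphi$ for $s\in[-1,0]$. The length is $n=8NI\nu$. \qed

\section{Proof of Theorem \ref{thm-main}}

We recall that an inclusion $A\subset B$ is a weak equivalence if and only if every map $(D^k,\partial D^k)\to(B,A)$, $k\geq0$, can be deformed into $A$ through maps of pairs. In that case, the deformation can be chosen to be stationary on $\partial D^k$; see \cite[Section 4.1]{Ha}.

We relax the problem in two ways: the outputs may miss their targets slightly, and the inputs may move. For $0<r\leq r_0$, let
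\begin{align*}
\cZ_L^r&:=\{\theta\mid F_\theta(X_0)\in U_r\},\\
\cB_L^r&:=\{(\theta,X)\mid X\in\cX,\ F_\theta(X)\in U_r\},\\
\cH_L^r&:=\{(\theta,\gamma)\mid\gamma:[0,1]\to\cX,\ \gamma(0)=X_0,\ (\theta,\gamma(1))\in\cB_L^r\}.
\end{align*}
Thus, $\cH_L^r$ is the homotopy fiber of the projection $\cB_L^r\to\cX$. It contains $\cZ_L^r$ as the subspace of constant paths. Let $\cB_L^{r,\lin}\subset\cB_L^r$ be the subset on which no truncation occurs, in the sense that $C_\ell X\in P^N$ for all $\ell$, and define $\cH_L^{r,\lin}$ accordingly. All of these spaces are preserved when identity layers are added. We will prove that each inclusion in
\begin{equation}\label{eq-zigzag}
\cZ_\infty\;\subset\;\cZ_\infty^r\;\subset\;\cH_\infty^r\;\supset\;\cH_\infty^{r,\lin}
\end{equation}
is a weak equivalence, and identify the last space.

\subsection{Removal of the truncations}\label{ssec-lin}
Let $\sigma_s:=(1-s)\sigma+s\,\id$. It is a homeomorphism for $0<s\leq1$, and $\sigma\circ\sigma_s=\sigma$.

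\begin{lemma}\label{lm-lin}
The inclusion $\cB_L^{r,\lin}\subset\cB_L^r$ is a weak equivalence for every $L$.
\end{lemma}

\begin{proof}
The idea is to move the input almost to the point where a layer would send it, and then to withdraw that layer.

Consider a family $(\theta,X)$ in $\cB_L^r$ over a disk. Let $\tau_\ell:=\tau_{C_\ell}$ and $\tau_\ell^s:=C_\ell^{-1}\sigma_sC_\ell$, and set
\[
X^{\epsilon,0}:=X,\qquad X^{\epsilon,\ell}:=\tau_\ell^\epsilon(X^{\epsilon,\ell-1}).
\]
The matrices $\tau_\ell^s(X^{\epsilon,\ell-1})$, for $s,\epsilon\in[0,1]$, $1\leq\ell\leq L$ and all members of the family, form a compact set $S$. We first translate $X$ in the direction $u$, and compose $C_1,\dots,C_L,C$ on the right with the inverse translation. This preserves the outputs and the subspace $\cB_L^{r,\lin}$, and it translates $S$. We may therefore assume that $S\subset P^N$. Choose $R$ such that $C_i^R(S)\subset P^N$ for all $i$ and all members of the family.

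We now proceed by recursion in $\ell=1,\dots,L$. At the beginning of step $\ell$, the input is $X^{\epsilon,\ell-1}$, and $C_i$ has been replaced by $C_i^R$ for $i<\ell$. These layers fix $S$. The step has two parts.
\begin{itemize}
\item Move the input along $\tau_\ell^s(X^{\epsilon,\ell-1})$, with $s$ decreasing from $1$ to $\epsilon$. For $\epsilon>0$, it stays in $\cX$. The output is unchanged, since $\tau_\ell\circ\tau_\ell^s=\tau_\ell$.
\item Replace $C_\ell$ by $C_\ell^\mu$, with $\mu$ increasing from $0$ to $R$. The output is then
\begin{equation}\label{eq-out}
C\circ\tau_L\circ\dots\circ\tau_{\ell+1}\circ\tau_{C_\ell^\mu}(X^{\epsilon,\ell}).
\end{equation}
\end{itemize}
The expression \eqref{eq-out} is continuous up to $\epsilon=0$. There, it equals $F_\theta(X)$ for all $\mu$, because $C_\ell X^{0,\ell}$ has nonnegative entries. By compactness, it lies in $U_r$ for a sufficiently small $\epsilon>0$, uniformly over the family.

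After step $L$, the family lies in $\cB_L^{r,\lin}$. For members which were in $\cB_L^{r,\lin}$ initially, the recursion does not move the input and only raises biases, so they remain in $\cB_L^{r,\lin}$ throughout.
\end{proof}

Passing to homotopy fibers over $\cX$, we find that $\cH_L^{r,\lin}\subset\cH_L^r$ is a weak equivalence for every $L$, and hence in the limit. Moreover,
\begin{equation}\label{eq-product}
\cH_L^{r,\lin}\cong GL(d)^L\times P^L\times\cF'_r,
\end{equation}
where $\cF'_r$ consists of all pairs of a map $C\in\Aff$ and a path $\gamma$ in $\cX$ with $\gamma(0)=X_0$ and $C\gamma(1)\in U_r$. The coordinates in $P^L$ are the row minima of the matrices $C_\ell\gamma(1)$. The coordinates in $GL(d)^L$ are the weights $W_\ell$ with $\ell\neq\lfloor L/2\rfloor+1$; the omitted weight is determined by the others and $C$. Adding identity layers adds two identity matrices, and does not change the component in $\cF'_r$. Therefore, $\cH_\infty^{r,\lin}$ is weakly equivalent to $O(d)^{(\infty)}\times\cF'_r$.

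The space $\cF_r'$ is the homotopy fiber of $\{(C,X)\in\Aff\times\cX\mid CX\in U_r\}\to\cX$. By translating compact families as above, we see that replacing $\cX$ with $\Conf_N(\R^d)$ changes both the total space and the base by weak equivalences. We then substitute $C\gamma$ for $\gamma$, and restrict $C$ to the deformation retract $O(d)\subset\Aff$. The result is the space \eqref{eq-F}, with $r$ in place of $r_0$. For $r'<r$, the inclusion
\begin{equation}\label{eq-radius}
\prod_j\Conf_{N_j}(B_{r'}(y_j))\subset\prod_j\Conf_{N_j}(B_r(y_j))
\end{equation}
is a homotopy equivalence. Hence, so is $\cF'_{r'}\subset\cF'_r$ in the weak sense, and both spaces are weakly equivalent to $\cF$.

\subsection{Removal of the path}\label{ssec-path}
Let $(\theta_\xi,\gamma_\xi)$ be a family in $\cH_L^r$ over a disk. We apply Proposition \ref{prop-transport} with $\alpha(\xi,s)=\gamma_\xi(1-s)$ and $\beta(\xi,s)=\gamma_\xi(1)$, and consider
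\[
\Big(\theta_\xi\circ\varphi(\xi,s),\ \ t\mapsto\gamma_\xi((1-s_+)t)\Big),\qquad s\in[-1,1].
\]
The endpoint of the shortened path is mapped to $\gamma_\xi(1)$ by the string, and then into $U_r$ by $\theta_\xi$. Thus, this is a homotopy in $\cH_{L+2n}^r$. It starts at the given family, ends in $\cZ_{L+2n}^r$, and keeps constant paths constant. Hence $\cZ_\infty^r\subset\cH_\infty^r$ is a weak equivalence.

Together with \eqref{eq-radius}, this also shows that $\cZ_\infty^{r'}\subset\cZ_\infty^r$ is a weak equivalence for $r'<r$.

\subsection{Collapse of the outputs}

\begin{lemma}\label{lm-collapse}
There is a path of strings $\kappa_s$, $s\in[0,1]$, starting at $\kappa_0=\1_n$ for some $n$, such that $T_{\kappa_s}(Y)=Y$ for all $s$, and $T_{\kappa_1}$ is constant near each $y_j$.
\end{lemma}

\begin{proof}
Choose $p_1,\dots,p_Q\in P$ which are the vertices of their convex hull. For each $j$, the linear forms that are positive on all $p_i-p_j$, $i\neq j$, form a nonempty open set. Hence, there is a map $C_j\in\Aff_+$ with $C_jp_j=0$ and $C_jp_i\in P$ for $i\neq j$. Let $p_j(\mu):=C_j^{-1}(-\mu u)$. Choose $\epsilon>0$ such that $p_j(\mu)\in P$ and $C_ip_j(\mu)\in P$ for all $i\neq j$ and $0\leq\mu\leq\epsilon$.

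As in \cite{CE1}, the string $\psi^\mu=(C_1^\mu,\dots,C_Q^\mu)$, $0\leq\mu\leq\epsilon$, maps the points $p_j(\epsilon)$ to the distinct points $p_j(\mu)$. For $\mu=\epsilon$, it is idle on them. For $\mu=0$, it is constant near each of them.

By Proposition \ref{prop-transport} for $Q$ points, we can deform an identity string to one which maps $y_j$ to $p_j(\epsilon)$, keeping the image of $Y$ in $\Conf_Q(P)$. Behind it, we deform $\1_Q$ to $\psi^\epsilon$ by Lemma \ref{lm-idle}, and then to $\psi^0$. Altogether, we obtain a path of strings from an identity string to one which is constant near each $y_j$. The image $\alpha(s)$ of $Y$ stays in $\Conf_Q(P)$. Finally, we append the strings provided by Proposition \ref{prop-transport} for this $\alpha$ and $\beta\equiv Y$.
\end{proof}

Choose $r'<r$ such that $T_{\kappa_s}(B_{r'}(y_j))\subset B_r(y_j)$ for all $s$, and such that $T_{\kappa_1}$ is constant on each $B_{r'}(y_j)$. By Section \ref{ssec-path}, any map $(D^k,\partial D^k)\to(\cZ_\infty^r,\cZ_\infty)$ can be deformed, relative to the boundary, to a family $\theta_\xi$ in $\cZ_\infty^{r'}$. Then $\kappa_s\circ\theta_\xi$ is a homotopy of pairs which ends in $\cZ_\infty$. Hence, the first inclusion in \eqref{eq-zigzag} is a weak equivalence. This proves part (i).

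\subsection{Uniformity in the depth}
Let $d\geq3$. The Fadell--Neuwirth fibrations $\Conf_{i+1}(\R^d)\to\Conf_i(\R^d)$ have sections \cite{FN}, so that
\begin{equation}\label{eq-FN}
\Omega\Conf_N(\R^d)\simeq\prod_{i=1}^{N-1}\Omega\big(\underbrace{S^{d-1}\vee\dots\vee S^{d-1}}_{i}\big).
\end{equation}
By James' theorem \cite[Section 4.J]{Ha}, this is homotopy equivalent to a CW complex with finitely many cells in each dimension. Every space $\Omega$ of such a homotopy type has the following property.
\begin{quote}
$(*)$ For each compact $\Omega'\subset\Omega$ and each $i$, there is a compact $\Omega''\subset\Omega$ such that every map $(D^i,\partial D^i)\to(\Omega,\Omega')$ can be deformed into $\Omega''$ relative to $\partial D^i$.
\end{quote}
For the CW complex itself, we take the union of the $i$-skeleton with a finite subcomplex containing $\Omega'$. In general, we transport this set by the homotopy equivalence, and add the track of $\Omega'$ under the homotopy to the identity, which is used on a collar of $\partial D^i$.

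The next lemma is in the spirit of Gromov's bounds on the lengths of loops in simply connected spaces \cite{Gr}.

\begin{lemma}\label{lm-short}
For each $k$, there is a number $\nu$ with the following property. Let $\gamma_\xi$, $\xi\in D^{k+1}$, be a continuous family of paths in $\cX$ starting at $X_0$, which are constant for $\xi\in S^k$. Then it is homotopic, with fixed endpoints and relative to $S^k$, to a family of paths which map each interval $[\frac{i-1}\nu,\frac i\nu]$ into a chart.
\end{lemma}

\begin{proof}
We first construct a continuous map $h$ from $\cX$ into a compact subset $\cX'\subset\cX$, such that $h(X_0)=X_0$, and such that $X$ and $h(X)$ always lie in a common chart. Choose relatively closed sets $V_i'\subset V_i$ which cover $\cX$. For every nonempty index set $J$ with $\bigcap_{i\in J}V_i\neq\emptyset$, pick a point $Z_J$ in this intersection. The open sets $\cX\setminus\bigcup_{i\notin J}V_i'$ cover $\cX$. With a subordinate partition of unity $\rho_J$, let $h=\sum_J\rho_JZ_J$. If $X\in V_i'$, then $h(X)$ lies in the convex hull of $\{Z_J\mid i\in J\}$, which is a compact subset of $V_i$. To achieve $h(X_0)=X_0$, we interpolate between $h$ and the identity with a compactly supported cutoff function.

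The linear homotopy from the identity to $h$ deforms $\gamma_\xi$ to the path $h\circ\gamma_\xi$, followed by the segment from $h(\gamma_\xi(1))$ to $\gamma_\xi(1)$. This segment lies in a chart. It therefore suffices to deform any family with endpoints in $\cX'$ into a compact set of paths which is independent of the family. Indeed, such a set admits a uniform $\nu$, by equicontinuity and the Lebesgue covering lemma.

Let $\cP$ be the space of paths in $\cX$ starting at $X_0$. Since $\cX$ is a manifold, the endpoint map $\cP\to\cX$ is a locally trivial bundle. Its fiber $\Omega$ has the homotopy type \eqref{eq-FN}. Cover $\cX'$ by the interiors of finitely many closed balls $B\subset\cX$, with fixed trivializations $\cP|_B\cong B\times\Omega$. Given a family, triangulate $(D^{k+1},S^k)$ so finely that the endpoints over each simplex lie in one of these balls.

Let $\cP_{-1}$ consist of the constant path. Given a compact set $\cP_{i-1}$ and a ball $B$, let $\Omega'$ be the projection of $\cP_{i-1}|_B$ to $\Omega$, and take $\Omega''$ from $(*)$. Let $\cP_i$ be the union of $\cP_{i-1}$ with all of the sets $B\times\Omega''$. These compact sets do not depend on the family or on the triangulation.

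Suppose that $S^k$ and the $(i-1)$-skeleton are mapped into $\cP_{i-1}$. On each $i$-simplex not contained in $S^k$, we deform the $\Omega$-component by $(*)$, relative to the boundary. This moves the $i$-skeleton into $\cP_i$ without changing endpoints, and the deformation extends over the disk by homotopy lifting. By induction, the family is deformed into $\cP_{k+1}$.
\end{proof}

We now prove (ii). Fix $r$ such that $T_{\kappa_1}$ is constant on each $B_r(y_j)$. Let $f:S^k\to\cZ_L$ be null-homotopic in $\cZ_\infty$, and hence in $\cH_{L'}^r$ for some $L'\geq L$. Since $GL(d)^L\times\cF_r'$ is a retract of $GL(d)^{L'}\times\cF_r'$, Lemma \ref{lm-lin} and \eqref{eq-product} show that $f$ is already null-homotopic in $\cH_L^r$.

Thus, $f$ extends to a family $(\theta_\xi,\gamma_\xi)$ over $D^{k+1}$, and we may assume that its paths are as in Lemma \ref{lm-short}. The deformation of Section \ref{ssec-path} then uses strings whose length $n_1$ is independent of $L$ and $f$. It shows that $f$ is null-homotopic in $\cZ_{L+2n_1}^r$. Appending $\kappa_1$ turns this into a null-homotopy of $\kappa_1\circ f$ through networks of zero cost. Finally, $\kappa_s\circ f$ joins $f$ to $\kappa_1\circ f$ at zero cost. This proves (ii), where $n$ is the sum of $n_1$ and the length of $\kappa_1$. \qed

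\section{Proof of Theorem \ref{thm-comp}}

\subsection{The case $d\geq3$}
The space $\cF_0$ is the homotopy fiber of the inclusion
\[
\prod_j\Conf_{N_j}(B_{r_0}(y_j))\subset\Conf_N(\R^d).
\]
Its composition with the inclusion $\Conf_N(\R^d)\subset\prod_j\Conf_{N_j}(\R^d)$ is a homotopy equivalence. Hence it is injective on homotopy groups, and the long exact sequence gives \eqref{eq-pik}. By \eqref{eq-FN}, $\Conf_N(\R^d)$ is $(d-2)$-connected, and its homotopy group in degree $d-1$ is free abelian of rank $\binom N2$. Therefore, $\cF_0$ is $(d-3)$-connected. Since the injection splits, $\pi_{d-2}(\cF_0)$ is free abelian of rank $\binom N2-\sum_j\binom{N_j}2=\sum_{i<j}N_iN_j$.

In particular, $\cF_0$ is connected. By \eqref{eq-zigzag} and \eqref{eq-product}, the path components of $\cZ_\infty$ are then classified by the signs of $\det W_\ell$. The last assertion of (i) follows from Theorem \ref{thm-main}(ii) with $k=0$.

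\subsection{The case $d=2$}
We identify $\R^2$ with $\mathbb C$, and number the inputs so that $j(a)=a$ for $a=1,2,3$. For a matrix $Z$ whose first three columns $z_1,z_2,z_3$ are distinct, let
\[
\varrho(Z):=\frac{z_3-z_1}{z_2-z_1}\in\Sigma:=\mathbb C\setminus\{0,1\}.
\]
Let $F_\theta^s$ and $T_\varphi^s$ be obtained from $F_\theta$ and $T_\varphi$ by replacing $\sigma$ with $\sigma_s$. They are homeomorphisms for $s>0$. Hence, for $\theta\in\cZ_L$, the path $s\mapsto\varrho(F_\theta^{1-s}(X_0))$ lies in $\Sigma$. It ends at $\varrho(Y)$, and starts in the set $S=\{\varrho(CX_0)\mid C\in\Aff\}$, which is either a point or $\mathbb C\setminus\R$.

Let $[\theta]$ be its homotopy class among paths from $S$ to $\varrho(Y)$. This class is constant on each component of $\cZ_L$. It is invariant under permutations and positive rescalings of neurons, because these commute with $\sigma_s$. The components of $S$ are simply connected, so the free group $\pi_1(\Sigma,\varrho(Y))$ of rank two acts freely on such classes by concatenation.

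Let $g$ be one of two free generators, and represent it as $\varrho\circ\beta$ for a loop $\beta$ in $\Conf_Q(P)$ based at $Y$. Let $\varphi(s)$ be given by Proposition \ref{prop-transport} for $\alpha\equiv Y$ and this $\beta$, and set $\varphi_g:=\varphi(1)$. The map $(s,t)\mapsto\varrho(T^t_{\varphi(s)}(Y))$ is defined on $[-1,1]\times[0,1]$, and it is constant on the sides $s=-1$ and $t=1$. Consequently, the loop $t\mapsto\varrho(T_{\varphi_g}^{1-t}(Y))$ represents $g$.

For $\theta\in\cZ_L$, the network $\varphi_g\circ\theta$ has zero cost, and the map $(s,t)\mapsto\varrho(T_{\varphi_g}^t(F_\theta^s(X_0)))$ is defined on the triangle $0\leq s\leq t\leq1$. Comparing the diagonal with the other two sides, we find that
\[
[\varphi_g\circ\theta]=[\theta]\cdot g .
\]
The same argument shows that appending an identity layer does not change $[\theta]$. Let $n$ bound the lengths of the two strings $\varphi_g$. Starting from one point of $\cZ_{L_0}$, the $2^i$ positive words of length $i$ in the generators give distinct classes at every depth $L\geq L_0+ni$. This proves the lower bound.

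For the upper bound, write each of the $2NL$ preactivations as $v^2-w^2$ with $vw=0$, so that the corresponding activation is $v^2$. Introduce one more variable for each $(\det W_\ell)^{-1}$. Then $\cZ_L$ is the projection of a real algebraic set, defined by equations of degree at most $3$ in $m=4NL+7(L+1)$ variables. By Milnor's bound \cite{Mi}, this set has at most $3\cdot5^{m-1}$ components. \qed

\section{Proof of Theorem \ref{thm-cluster}}

We show that the clusters can be collapsed continuously without leaving arbitrarily small neighborhoods of themselves. For each $j$, choose a linear form which is strictly smaller on $K_j$ than on the other clusters. After a generic perturbation, it has a unique maximizer $p_j$ on $K_j$.

\begin{lemma}\label{lm-shrink}
For every $\epsilon>0$, there is a path of strings $\omega_s$, starting at $\omega_0=\1_n$ for some $n$, such that for all $j$ and $s$,
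\[
T_{\omega_s}(p_j)=p_j,\qquad T_{\omega_s}(K_j)\subset K_j^{2\epsilon},\qquad T_{\omega_1}(K_j)=\{p_j\}.
\]
\end{lemma}

\begin{proof}
We may assume that $K_j^{2\epsilon}\subset P$. A {\em move} is a map $x\mapsto x-h(x)_+v$, where $h$ is affine and $h(x+v)=h(x)+1$. On any bounded set, it coincides with $\tau_C$ for
\[
C=(-h,\ R+\lambda_2,\dots,R+\lambda_d)\in\Aff_+,
\]
where $R$ is large, and $\lambda_2,\dots,\lambda_d$ is a suitably oriented basis of the linear forms vanishing on $v$. Starting from an identity layer, we can switch a move on by Lemma \ref{lm-idle}, and by then lowering $\mu$ in $C^\mu$ to $0$. During this process, each point travels along the segment to its image.

The sets $K_j^{2\epsilon}$ are convex. It therefore suffices to find, for each $j$, a finite sequence of moves which fix $p_j$ and the other clusters, keep the image of $K_j$ in $K_j^{2\epsilon}$, and finally reduce it to $p_j$.

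Take orthonormal coordinates $(t,z)$ in which $t$ is a positive multiple of the chosen linear form. The slices $S_c=\{z\mid(c,z)\in K_j\}$ are continuous in the Hausdorff metric on the interval $t(K_j)$, by compactness and convexity. Subdivide this interval so that slices in the same subinterval have distance at most $\epsilon/2$. We prove by induction over the subdivision points $c$ that the image of $K_j$ can be brought into
\begin{equation}\label{eq-slice}
\big(K_j\cap\{t\geq c\}\big)\cup\big(\{c\}\times S_c^{\epsilon}\big).
\end{equation}
This holds at the first point. Let $c'$ be the successor of $c$. Choose a polytope $\Pi$ with $S_c\subset\Pi\subset S_c^{\epsilon/4}$, defined by finitely many inequalities $\langle e,z\rangle\leq\beta$ with $|e|=1$. To each of them, we associate the move
\begin{equation}\label{eq-move}
h(t,z)=\langle e,z\rangle-\beta-\Lambda(t-c),\qquad v=(0,e).
\end{equation}
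For large $\Lambda$, it fixes all points of the clusters with $t\geq c'$. For $t\geq c$, it projects $z$ orthogonally onto a half-space containing $S_c$, and thus does not increase the distance from $z$ to $S_c$.

We apply these moves cyclically. At $t=c$, each of them decreases the squared distance to any point of $\Pi$ by at least the squared length of the step. Hence the steps tend to zero, and so does the distance to $\Pi$. The latter convergence is monotone, and therefore uniform on $S_c^\epsilon$ by Dini's theorem. After finitely many moves, all image points with $t<c'$ satisfy $z\in S_c^{\epsilon/2}\subset S_{c'}^\epsilon$. The move $(t,z)\mapsto(\max\{t,c'\},z)$ now gives \eqref{eq-slice} for $c'$. All intermediate images lie in $K_j^{2\epsilon}$.

At the last subdivision point, the slice is the single point $z(p_j)$. The moves \eqref{eq-move} for the $2(d-1)$ coordinate half-spaces through this point complete the collapse. For large $\Lambda$, they fix the other clusters.
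\end{proof}

Let $\cZ_L(p)$ be the set of minimizers for the $Q$ training inputs $p_1,\dots,p_Q$. By Theorem \ref{thm-main}, it suffices for the first assertion to show that $\cZ_\infty(K)\subset\cZ_\infty(p)$ is a weak equivalence.

Let $\theta_\xi$ be a family in $\cZ_L(p)$ over a disk, with boundary in $\cZ_L(K)$. The homotopy $\kappa_s\circ\theta_\xi$ of Lemma \ref{lm-collapse} preserves both conditions. By compactness, there is an $\epsilon>0$ such that, for all boundary points $\xi$, the network $\kappa_1\circ\theta_\xi$ maps $K_j^{2\epsilon}\subset P$ to $y_j$. Hence $\kappa_1\circ\theta_\xi\circ\omega_s$ is again a homotopy of pairs, and it ends in $\cZ_\infty(K)$.

For the second assertion, we may decrease $\epsilon$ so that $K_j^\epsilon\subset P$. Let $f:S^k\to\cZ_L(K^\epsilon)$ be null-homotopic in $\cZ_\infty(K)$. By Theorem \ref{thm-main}(ii), it is null-homotopic in $\cZ_{L+2n_1}(p)$, with $n_1$ independent of $L$ and $f$. Take $\omega_s$ from Lemma \ref{lm-shrink} for $\epsilon/2$. Attaching $\omega_1$ at the input turns this null-homotopy into one of $f\circ\omega_1$, through networks with zero cost on the clusters. Finally, $f\circ\omega_s$ joins $f$ to $f\circ\omega_1$ through such networks. \qed

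\section{Proof of Theorem \ref{thm-free}}

Let $w=M_L$ and $m=M_{L+1}$. Let $\vartheta=(A_1,\dots,A_L,G)$ consist of the hidden layers and an additional affine map $G$ of $\R^w$, all of arbitrary rank, and set
\[
H_\vartheta:=G\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1 .
\]

\begin{lemma}\label{lm-sep}
Let $E$ be a set of pairs $\{a,b\}$ with $a\neq b$. The set of $\vartheta$ such that $H_\vartheta(x_a)\neq H_\vartheta(x_b)$ for all $\{a,b\}\in E$ is nonempty, open and connected.
\end{lemma}

\begin{proof}
Openness is clear. We first make all preactivations on the training inputs positive, by descending induction on $\ell$. Suppose that this has been done in the layers above $\ell$, and let $v_a$ be the preactivations in layer $\ell$. The vectors
\[
\sigma(v_a+\mu u)-\sigma(v_b+\mu u),\qquad\mu\geq0,\quad\{a,b\}\in E,
\]
are nonzero, since $\sigma(v+\mu u)$ determines $\sigma(v)$. They are piecewise affine in $\mu$, and hence lie in finitely many two-dimensional subspaces. All widths are at least $2$. After a small perturbation, the product of the linear parts of $G,A_L,\dots,A_{\ell+1}$ is therefore injective on each of these subspaces. Now raise the biases in the layers $L,L-1,\dots,\ell$, in this order, each far enough that the layer stays positive during the subsequent changes. The pairs in $E$ remain separated, which completes the induction step.

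When all preactivations are positive, the condition is that the product of all linear parts does not annihilate $x_a-x_b$ for $\{a,b\}\in E$. Distinguishing the first factor at which this vector vanishes, we see that the excluded weights form a finite union of submanifolds of codimension at least $2$. Its complement is nonempty and path connected. For fixed weights, the biases giving positive preactivations form a convex set, and suitable large biases serve along any compact path of weights. The lemma follows.
\end{proof}

\subsection{Parametrization}
Let $\pi:\R^w\to\R^m$ be the coordinate projection. Given $\vartheta$, a string $\varphi$ of length $6N$ on $\R^w$, and an affine map $\bar A$ of $\R^m$, the affine maps
\[
A_1,\ \dots,\ A_L,\ \varphi_1G,\ \varphi_2\varphi_1^{-1},\ \dots,\ \varphi_{6N}\varphi_{6N-1}^{-1},\ \bar A\pi\varphi_{6N}^{-1}
\]
form a network with $L+6N$ hidden layers, which computes $\bar A\circ\pi\circ T_\varphi\circ H_\vartheta$. We will deform the triple $(\vartheta,\varphi,\bar A)$.

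Let $A_{L+1}(x)=Wx+b$ be the terminal layer of $\theta$, and let $\Pi$ be the orthogonal projector onto the range of $W$. Since $w>m$, there is a surjective $W'$ with $\Pi W'=W$, and an invertible, orientation preserving $G$ with $\pi G(x)=W'x+b$. Let $\bar A(\eta):=\Pi\eta+(\id-\Pi)b$, so that $A_{L+1}=\bar A\pi G$. The network $\theta$ with $6N$ identity layers inserted then corresponds to $\varphi=(G^{-1},\dots,G^{-1})$, which is idle on $H_\vartheta(X_0)$. We set
\[
\eta_a:=\pi H_\vartheta(x_a),\qquad E:=\{\{a,b\}\mid\eta_a\neq\eta_b\}.
\]
Choose a nonzero linear form $q$ on $\R^m$ which separates the distinct $\eta_a$, and let $z:=q\circ\pi$.

Fix $\vartheta_*$ such that $H_{\vartheta_*}$ separates all training inputs. By Lemma \ref{lm-sep}, there is a polygonal path $\vartheta_s$ from $\vartheta$ to $\vartheta_*$ along which the pairs in $E$ remain separated. The matrix $X(s)=H_{\vartheta_s}(X_0)$ is piecewise polynomial in $s$. Hence, a generic linear form $\lambda_1$ separates all columns of $X(1)$, and separates the pairs in $E$ for all $s$ outside a finite subset of $(0,1)$. A generic form $\lambda_2$ separates them at the remaining values of $s$. By \eqref{eq-widths}, we may assume that $(\lambda_1,\lambda_2,z)$ and $(\lambda_1,\pi)$ are surjective.

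\subsection{Deformation of the hidden layers}
We divide $\varphi$ into three strings I, II, III of length $2N$. Each is either idle, or is one of the following blocks.
\begin{itemize}
\item I and II have keys $\lambda_1$ and $\lambda_2$, respectively. In a common coordinate system $(\lambda_1,\lambda_2,z,\dots)$, they set $z=q(\eta_a)$ and preserve the other coordinates.
\item III has key $z$. It sets the remaining $m-1$ coordinates of $\pi$ to those of $\eta_a$, and preserves complementary coordinates which include $\lambda_1$. For $m=1$, it stays idle.
\end{itemize}
By Lemma \ref{lm-idle}, idle strings can be kept idle during any compact deformation. The constants $\Lambda$ and $R$ are taken large enough for each such deformation. By Lemma \ref{lm-block}(ii), a block which fixes the configuration entering it can be switched on or off without changing its output.

At $s=0$, we switch on I and III. As long as III and at least one of I, II are on, the training outputs equal $\bar A(\eta_a)=F_\theta(x_a)$. Divide $[0,1]$ into finitely many closed intervals on which, alternately, $\lambda_1$ and $\lambda_2$ separate the pairs in $E$, beginning and ending with $\lambda_1$. On each interval, \eqref{eq-lip} holds for the corresponding key with a uniform $\Lambda$, so that block I or II can follow $X(s)$ while the other is idle.

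To pass from I to II at a division point, we first switch on II, which fixes the output of I. We then raise $\mu$ in the entries of I until I is idle. This changes only the coordinate $z$, which II overwrites. Reversing these steps passes from II to I. In this way, we reach $\vartheta_*$ with constant training outputs, with I and III on and II idle.

\subsection{Conclusion of the proof}
Extend $(\lambda_1,\pi)$ to a coordinate system. We now switch on II as a block with key $\lambda_1$ which writes all other coordinates, with the entering configuration as its target. This is possible because $\lambda_1$ separates all columns of $X(1)$. We make I idle as before. Next, we move the target of II linearly to the output of III. This preserves $\lambda_1$ and $z$, and hence the training outputs. Then III fixes the configuration entering it, and we switch it off.

For $\widehat Y\in\R^{m\times N}$, let $X[\widehat Y]$ be the configuration with $\lambda_1X[\widehat Y]=\lambda_1X(1)$, with $\pi X[\widehat Y]=\widehat Y$, and with all other coordinates zero. Move the target of II linearly to $X[F_\theta(X_0)]$. Since $\Pi\eta_a=\Pi F_\theta(x_a)$, the training outputs do not change. Finally, deform $\bar A$ linearly to the identity; both maps fix the points $F_\theta(x_a)$.

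We have joined $\theta$, with constant training outputs, to the network $\theta[\widehat Y]$ for $\widehat Y=F_\theta(X_0)$. It consists of $\vartheta_*$, a block with target $X[\widehat Y]$ between two idle strings, and $\bar A=\id$. On bounded sets of matrices $\widehat Y$, this network depends continuously on $\widehat Y$, and its training output is $\widehat Y$. The same $\vartheta_*$, $\lambda_1$ and constants can be used for $\theta$ and $\theta'$. Moving $\widehat Y$ along a segment proves the first two assertions.

For the last assertion, we first deform each terminal layer linearly to its composition with an affine projection onto the affine hull of the $y_j$. This preserves zero cost. We then apply the above with this hull as the output space. \qed

\begin{thebibliography}{99}

\bibitem{BLXZ} Z. Bai, T. Luo, Z.-Q. J. Xu, Y. Zhang, {\em Embedding principle in depth for the loss landscape analysis of deep neural networks}, arXiv:2205.13283.

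\bibitem{BD} H.-P. Beise, S. Dias Da Cruz, {\em Topological properties of basins of attraction of width bounded autoencoders}, arXiv:2011.04923.

\bibitem{BL} F. Boarotto, A. Lerario, {\em Homotopy properties of endpoint maps and a theorem of Serre in subriemannian geometry}, arXiv:1502.07452.

\bibitem{CE1} T. Chen, P. Mu\~noz Ewald, {\em Geometric structure of Deep Learning networks and construction of global $\cL^2$ minimizers}, arXiv:2309.10639.

\bibitem{CE2} T. Chen, P. Mu\~noz Ewald, {\em Interpretable global minima of deep ReLU neural networks on sequentially separable data}, J. Mach. Learn. Res. 26 (2025), arXiv:2405.07098.

\bibitem{Co} Y. Cooper, {\em The loss landscape of overparameterized neural networks}, arXiv:1804.10200.

\bibitem{FN} E. Fadell, L. Neuwirth, {\em Configuration spaces}, Math. Scand. 10 (1962), 111--118.

\bibitem{FB} C. D. Freeman, J. Bruna, {\em Topology and geometry of half-rectified network optimization}, arXiv:1611.01540.

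\bibitem{Gr} M. Gromov, {\em Homotopical effects of dilatation}, J. Differential Geom. 13 (1978), 303--310.

\bibitem{HS} B. Hanin, M. Sellke, {\em Approximating continuous functions by ReLU nets of minimal width}, arXiv:1710.11278.

\bibitem{Ha} A. Hatcher, {\em Algebraic Topology}, Cambridge University Press, 2002.

\bibitem{Ku} R. Kuditipudi, X. Wang, H. Lee, Y. Zhang, Z. Li, W. Hu, S. Arora, R. Ge, {\em Explaining landscape connectivity of low-cost solutions for multilayer nets}, arXiv:1906.06247.

\bibitem{Mi} J. Milnor, {\em On the Betti numbers of real varieties}, Proc. Amer. Math. Soc. 15 (1964), 275--280.

\bibitem{N1} Q. Nguyen, {\em On connected sublevel sets in deep learning}, arXiv:1901.07417.

\bibitem{N2} Q. Nguyen, {\em A note on connectivity of sublevel sets in deep learning}, arXiv:2101.08576.

\bibitem{NBM} Q. Nguyen, P. Br\'echet, M. Mondelli, {\em When are solutions connected in deep networks?}, arXiv:2102.09671.

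\bibitem{RL} J. Ren, L.-H. Lim, {\em Low-dimensional topology of deep neural networks}, arXiv:2606.31856.

\bibitem{Si} B. \c Sim\c sek et al., {\em Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances}, arXiv:2105.12221.

\bibitem{Sm} S. Smale, {\em Regular curves on Riemannian manifolds}, Trans. Amer. Math. Soc. 87 (1958), 492--512.

\bibitem{VLL} J. Vallin, K. Larsson, M. G. Larson, {\em The geometric structure of fully-connected ReLU layers}, arXiv:2310.03482.

\bibitem{ZDWY} B. Zhao, N. Dehmamy, R. Walters, R. Yu, {\em Understanding mode connectivity via parameter space symmetry}, arXiv:2505.23681.

\end{thebibliography}

\end{document}
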